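# A Square-Root Law for Sparse Gaussian Kernel Discriminants with Nonlinear Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many kernel evaluations are needed to apply a trained Gaussian kernel machine, such as a kernel Fisher discriminant, to a test point. For a function of unit norm, Nyström methods reach mean squared error $\lambda$ with about $d_\lambda$ evaluations, where $d_\lambda$ is the effective dimension. We prove that $O(\sqrt{d_\lambda}\ln^2(1/\lambda))$ suffice, for every input distribution in every dimension. The centres are placed freely, they depend on the function, and their kernel values are combined by a nonlinear readout, which need not be computationally efficient. A matching pursuit construction that runs in polynomial time reduces the distribution-free count from $O(1/\lambda)$ to $O(1/\sqrt\lambda)$. Both counts are optimal in the worst case, the first up to its logarithms, and withdrawing any one of the three freedoms brings back the order $1/\lambda$. A sample compression argument gives a bound in terms of the training kernel matrix.

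## 1 INTRODUCTION

Kernel Fisher Discriminant Analysis (KFDA) was introduced by Mika et al. [1999]. Its solution is a kernel expansion over all $m$ training examples, so each prediction costs $m$ kernel evaluations. Diethe et al. [2009] used Matching Pursuit [Mallat and Zhang, 1993] to select $k\ll m$ examples, and trained the discriminant in their span. They stressed that the result needs only $k$ evaluations on a test point and still delivers conditional probabilities. They also found it most effective with the Gaussian kernel in very high dimension. Their analysis takes $k$ as given, and leaves open how small it can be.

The theory of the Nyström method [Williams and Seeger, 2001] has since supplied a standard answer. Up to logarithms, $d_\lambda$ well chosen centres reproduce a function of unit norm to mean squared error $\lambda$, where $d_\lambda\le1/\lambda$ is the effective dimension [Bach, 2013, Alaoui and Mahoney, 2015, Rudi et al., 2015]. Optimally sampled random features give the same count [Bach, 2017].

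We show that for the Gaussian kernel the square root of this number is enough. Our predictors use centres that need not be data points, choose them in view of the trained function, and combine the kernel values nonlinearly. For functions of unit norm we prove the following.

- For every input distribution, $O(\sqrt{d_\lambda}\ln^2(1/\lambda))$ evaluations give mean squared error $\lambda$ (Theorem 4.5 and Corollary 4.9).
- With $5k+1$ evaluations there is an unbiased estimate of variance at most $9/k^2$ at every point of $\mathbb R^n$ (Theorem 4.2). The same rate, averaged over the input distribution, is achievable in polynomial time (Proposition 4.3).
- The square root cannot be improved in the worst case (Theorem 5.1). If any one of the three freedoms is withdrawn, the worst-case squared error is at least of order $1/k$ (Theorem 5.2).

Thus a discriminant of bounded norm keeps the distribution-free accuracy $m^{-1/2}$ with $O(m^{1/4})$ evaluations, while a kernel expansion may need order $m^{1/2}$ terms. Our predictors read only $|x|^2$ and linear functionals of $x$, so the results also bound the number of linear features to which a Gaussian kernel machine can be reduced. We count exact real measurements of the test point. The arithmetic that follows is not counted, and in Theorem 4.5 it includes a search over an exponentially large set.

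Previous work with free centres goes back to Burges [1996], whose readout is linear. For squared error $\lambda$, random projections [Arriaga and Vempala, 2006] and random Fourier features [Rahimi and Recht, 2007, Mahabadi et al., 2026] use order $1/\lambda$ measurements. The coresets of Phillips and Tai [2020] for kernel density estimates have size about $\sqrt{n/\lambda}$, which depends on the dimension $n$.

Several of our tools have precedents. Deflating before sketching gives a quadratic saving in trace estimation [Meyer et al., 2021], and Gopalan et al. [2025] obtain one in two-party estimation by removing low-order terms. Averages over random subspheres are analysed by Klartag and Regev [2011], and gradients guide the choice of subspace in Constantine et al. [2014]. The way a square root arises in Lemma 4.6 is akin to the reweighting argument of Barak et al. [2017]. To our knowledge, no dimension-free square-root bound was known for Gaussian kernel machines.

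Section 2 fixes notation and Section 3 describes the predictors. Section 4 proves the upper bounds and applies them to KFDA. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 PRELIMINARIES

Inputs lie in $\mathbb R^n$ with Euclidean norm $|\cdot|$, and $'$ denotes transposition without conjugation. After rescaling, the kernel is $K(x,z)=e^{-|x-z|^2/2}$. Its reproducing kernel Hilbert space is $H$, with norm $\|\cdot\|$ and feature map $\phi(x)=K(x,\cdot)$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

A **$k$-centre predictor** has the form
$$\hat f(x)=\Psi\big(K(x,z_1),\dots,K(x,z_k)\big),$$
with centres $z_i\in\mathbb R^n$ and a measurable readout $\Psi$. These may be random, but are drawn independently of $x$. The value $K(x,0)$ determines $|x|^2$, and $K(x,z)$ then determines $z'x$. So any function of $|x|^2$ and $k-1$ linear functionals is a $k$-centre predictor.

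For a positive trace-class operator $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
$$\tau_d(A)=\sum_{j>d}\lambda_j,\qquad d_\lambda(A)=\operatorname{tr}A(A+\lambda I)^{-1}.$$
If $A=\mathbb E[u\otimes u]$, then $\tau_d(A)$ is the least value of $\mathbb E\operatorname{dist}(u,\mathcal M)^2$ over subspaces $\mathcal M$ of dimension at most $d$. We use two elementary bounds:
$$\tau_d(A)\ge\operatorname{tr}A-\sqrt d\,\|A\|_F,\tag{1}$$
$$\tau_d(A)\le\lambda d\quad\text{if }d\ge2d_\lambda(A).\tag{2}$$
The first is Cauchy–Schwarz. For the second, at most $2d_\lambda(A)$ eigenvalues reach $\lambda$, and every other one satisfies $\lambda_j\le2\lambda\lambda_j/(\lambda_j+\lambda)$. For an input distribution $P$ we write $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$ and $d_\lambda=d_\lambda(\Sigma)$.

For any $c\in\mathbb R^n$ and any orthonormal coordinates, the functions
$$e_\alpha(x)=(x-c)^\alpha e^{-|x-c|^2/2}/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^n,$$
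form an orthonormal basis of $H$ [Steinwart et al., 2006]. In particular, members of $H$ extend to entire functions. Let $J_c^j$ and $J_c^{\le j}$ project onto the spans with $|\alpha|=j$ and $|\alpha|\le j$. Thus $\|J_c^{\le1}h\|^2=h(c)^2+|\nabla h(c)|^2$.

Given a linear subspace $V$, we always write $x=v+w$ with $v\in V$ and $w\perp V$. Take $c=0$ and coordinates adapted to $V$, and let $\Pi_V^{\le j}$ project onto the $e_\alpha$ of degree at most $j$ in $w$. Its null space consists of the functions whose derivatives of orders $0,\dots,j$ vanish on $V$. Its range therefore grows with $V$, and contains the range of $J_z^{\le j}$ for every $z\in V$.

Finally, each $h\in H$ has a representation
$$h(x)=\mathbb E\big[F_h(\omega)e^{i\omega'x}\big],\qquad\omega\sim N(0,I),\qquad\mathbb E|F_h|^2=\|h\|^2,\tag{3}$$
because the normalised Hermite polynomial of index $\alpha$ is mapped to $i^{|\alpha|}e_\alpha$ with $c=0$. By translation, the Hermite component of degree $j$ of $\omega\mapsto F_h(\omega)e^{i\omega'x}$ has norm $\|J_x^jh\|$. Cauchy–Schwarz in (3) gives
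$$|h(x)|\le\|h\|,\qquad|\nabla h(x)|\le\|h\|,\qquad\|\nabla^2h(x)\|_{op}\le2\|h\|.\tag{4}$$
In particular $\phi$ is 1-Lipschitz.

## 3 ALGORITHM

Let $f\in H$ be the trained function, scaled so that $\|f\|\le1$. The first algorithm alternates maximisation and deflation. It deflates second derivatives as well as values, and uses a random sketch for what remains. A Gaussian matrix has independent standard normal entries, and $P_U$ is the orthogonal projection onto $U$.

---

**Algorithm 1** Matching pursuit with a sketched residual

**Input:** $f$ and an integer $k\ge1$.

1. Set $V=\{0\}$. Throughout, $g=f-\Pi_V^{\le2}f$.
2. While some $z$ has $\|J_z^{\le2}g\|^2>1/k$, replace $V$ by $V+\operatorname{span}\{z\}$.
3. Write $\Pi_V^{\le2}f(x)=e^{-|w|^2/2}\big(a(v)+b(v)'w+w'C(v)w\big)$ with $C$ symmetric. Define a matrix $M$ on $V^\perp$ by $u'Mu=\|u'b\|^2+2\sum_j\|(Cu)_j\|^2$, with norms taken in the Gaussian kernel space over $V$.
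4. Let $U$ be spanned by the $k$ leading eigenvectors of $M$ (all of them if there are fewer). Let $Q$ project onto $(V+U)^\perp$.
5. Draw independent $k\times n$ Gaussian matrices $G_0,G_1,G_2$.

**Output:** with $\hat w_j=P_Uw+QG_j'G_jw/k$ and $\theta$ uniform on the unit sphere of $\mathbb R^k$,
$$\hat f(x)=\operatorname{Re}\mathbb E_\theta\big[F_g(G_0'\theta)e^{i\theta'G_0x}\big]+e^{-|w|^2/2}\big(a(v)+b(v)'\hat w_1+\hat w_1'C(v)\hat w_2\big).\tag{5}$$

---

The first term of (5) uses a whole sphere of frequencies, all available from the $k$ measurements $G_0x$.

To adapt to the distribution, the second algorithm locates $x$ near a point of a codebook and sketches only the displacement. A **design** is a triple $(\mathcal C,V,U)$ consisting of a finite non-empty set $\mathcal C\subset\mathbb R^n$ and two orthogonal subspaces. Given $V$ and $U$, we now write
$$\Pi_V^{\le1}f(x)=e^{-|w|^2/2}\big(a(v)+b(v)'w\big),\qquad g=f-\Pi_V^{\le1}f,\tag{6}$$
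and $Q$ again projects onto $(V+U)^\perp$. Clipping is to $[-1,1]$.

---

**Algorithm 2** Localised prediction

**Input:** $f$, a design, and integers $\ell,k_0,k_1$.

1. Independently, draw Gaussian matrices $G_0\in\mathbb R^{k_0\times n}$ and $G_1\in\mathbb R^{\ell\times n}$, a standard complex Gaussian matrix $Z\in\mathbb C^{k_1\times n}$, and a predictor from Algorithm 1 with parameter $\ell$.
2. Given $x$, find $c\in\mathcal C$ minimising $|G_0(x-c)|/\sqrt{k_0}$, and put $\xi=x-c$.
3. If the minimum exceeds $1/2$, return the clipped prediction of Algorithm 1.
4. Otherwise set $\hat\xi=Z^*Z\xi/k_1$ and
$$\hat g=\operatorname{clip}\operatorname{Re}\Big[g(c+\hat\xi)\exp\Big(\frac{\hat\xi'\hat\xi}{2}-\frac{|Z\xi|^2}{2k_1}\Big)\Big],\qquad\hat w=P_Ux+Qc+QG_1'G_1\xi/\ell.$$
5. Return $\operatorname{clip}\big[\hat g+e^{-|w|^2/2}(a(v)+b(v)'\hat w)\big]$.

---

Both predictors depend on $x$ only through $|x|^2$ and linear functionals fixed in advance, since $|w|^2=|x|^2-|v|^2$. Algorithm 1 uses at most $\dim V+4k$ functionals. Algorithm 2 uses $k_0+2k_1+\ell+\dim V+\dim U$, together with those of its call to Algorithm 1.

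## 4 GENERALISATION ERROR ANALYSIS

We bound the error of each algorithm for an arbitrary function, and then specialise to KFDA with a compression argument.

### 4.1 PRELIMINARIES

We need the following case of Theorem 1.1 of Guruswami and Sinop [2012].

**Theorem 4.1** (Column selection). *Let $u_1,\dots,u_N$ be vectors in a Hilbert space and let $j\ge1$. At most $2j$ of them span a subspace $\mathcal N$ with*
$$\sum_i\operatorname{dist}(u_i,\mathcal N)^2\le2\,\tau_j\Big(\sum_iu_i\otimes u_i\Big).$$

We also use two standard facts about a $k\times n$ Gaussian matrix $G$ and a fixed vector $u$. First,
$$\zeta=(G'G/k-I)u\quad\text{satisfies}\quad\mathbb E\zeta=0,\quad\mathbb E\zeta\zeta'=\frac{|u|^2I+uu'}{k}\preceq\frac{2|u|^2}{k}I.\tag{7}$$
Second, $|u|/2\le|Gu|/\sqrt k\le2|u|$ except with probability at most $2e^{-k/4}$.

### 4.2 DISTRIBUTION-FREE BOUND

**Theorem 4.2.** *Let $\|f\|\le1$ and $k\ge1$. Algorithm 1 returns a $(5k+1)$-centre predictor such that, for every $x\in\mathbb R^n$,*
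$$\mathbb E\hat f(x)=f(x),\qquad\mathbb E\big(\hat f(x)-f(x)\big)^2\le9/k^2.$$

*Proof.* Let $g_+$ be the residual after $z$ is added to $V$. Then $J_z^{\le2}g_+=0$, so
$$\|J_z^{\le2}g\|^2\le\|g-g_+\|^2=\|g\|^2-\|g_+\|^2.\tag{8}$$
The loop therefore stops with $\dim V\le k$, and then $\|J_x^2g\|^2\le1/k$ for all $x$.

For unit vectors $\theta,\tilde\theta$, the vectors $G_0'\theta$ and $G_0'\tilde\theta$ are standard normal with cross-covariance $(\theta'\tilde\theta)I$. By (3), the first term of (5) has mean $g(x)$. By Mehler's formula for Hermite components, its variance is at most
$$\sum_{j\ge1}\mathbb E(\theta'\tilde\theta)^j\,\|J_x^jg\|^2\le\frac{\|J_x^2g\|^2}{k}+\frac{3\|g\|^2}{k(k+2)}\le\frac4{k^2},\tag{9}$$
where $\theta,\tilde\theta$ are independent and uniform. Odd moments vanish, and higher even moments are at most the fourth.

For the second term, the orthonormal expansion gives $\operatorname{tr}M=\|\Pi_V^{\le2}f\|^2-\|a\|^2\le1$. Hence $u'Mu\le|u|^2/k$ on the range of $Q$. Point values are bounded by norms, so at every $v$,
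$$|Qb|^2\le\frac1k,\qquad\|QC\|_{op}^2\le\frac1{2k},\qquad\|C\|_F^2\le\frac12.\tag{10}$$
Put $\nu=|w|^2$ and $\zeta_j=\hat w_j-w=Q(G_j'G_j/k-I)w$. The second term differs from $\Pi_V^{\le2}f(x)$ by
$$e^{-\nu/2}\big[(b+Cw)'\zeta_1+(Cw)'\zeta_2+\zeta_1'C\zeta_2\big].$$
The three summands are centred and uncorrelated. By (7) and (10), the variance is at most
$$e^{-\nu}\Big[\frac{4\nu}k|Qb|^2+\frac{6\nu^2}k\|QC\|_{op}^2+\frac{4\nu^2}{k^2}\|C\|_F^2\Big]\le\frac{4/e+20/e^2}{k^2}<\frac5{k^2}.\tag{11}$$
The two terms of (5) are independent, so their variances add. ∎

The search in line 2 can be avoided if we are content with an average over test points.

**Proposition 4.3** (Polynomial time). *Let $f$ be an $m$-term kernel expansion with $\|f\|\le1$. From $k^2+k$ fresh unlabelled draws from $P$, one can construct a $(5k+1)$-centre predictor with $\mathbb E(\hat f(x)-f(x))^2\le11/k^2$, the expectation including $x\sim P$. The construction takes one symmetric eigendecomposition and $\operatorname{poly}(m,n,k)$ real operations. The readout takes $O(k^3)$ operations.*

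*Proof.* Let $f_j$ be the projection of $f$ onto the features of the first $j$ draws. At the next draw $z$ we have $f_{j+1}(z)=f(z)$, so $(f-f_j)(z)^2\le\|f_{j+1}-f_j\|^2$. These bounds sum to at most 1. For $j$ uniform on $\{0,\dots,k^2-1\}$, it follows that $\mathbb E(f-f_j)(x)^2\le1/k^2$.

Apply Algorithm 1 to $f_j$ with two changes. First, let $V$ be the span of the first $j_1$ of the remaining $k$ draws, with $j_1$ uniform on $\{0,\dots,k-1\}$. Summing (8) gives $\mathbb E\|J_x^2g\|^2\le1/k$, so (9) holds on average. Second, replace $\mathbb E_\theta$ by a mean over $k^2$ independent directions. This adds variance at most $1/k^2$. The predictor is conditionally unbiased for $f_j$, so the total error is at most $11/k^2$.

For the running time, let $z=v_z+w_z$ be one of the at most $k^2$ centres of $f_j$. The function $\Pi_V^{\le2}\phi(z)$ is
$$x\mapsto K(v,v_z)e^{-(|w|^2+|w_z|^2)/2}\big(1+w_z'w+(w_z'w)^2/2\big).$$
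This gives $a,b,C,M$ and $F_g$ in closed form. We store the values $F_g(G_0'\theta)$ and the coordinates of $v_z$, $P_Uw_z$, $G_1Qw_z$ and $G_2Qw_z$. Each centre and each direction then costs $O(k)$ at test time. ∎

Because Theorem 4.2 does not depend on the scale of the inputs, it extends to mixtures over bandwidths. These include the Laplace, Matérn and rational quadratic kernels.

**Corollary 4.4.** *The conclusion of Theorem 4.2 holds for finite expansions of norm at most 1 in any kernel $\int e^{-s|x-z|^2/2}\,d\mu(s)$, where $\mu$ is a probability measure on $(0,\infty)$.*

*Proof.* Such a kernel determines $|x-z|$. Using the same coefficients at each scale gives $f=\int f_s\,d\mu$ with $\int\|f_s\|_s^2\,d\mu\le1$. Run Algorithm 1 at all scales, in the variables $\sqrt s\,x$, with common $V$, $U$ and $G_j$. Integrate over $\mu$ the criterion of line 2, the matrix $M$, and the output.

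Bound (9) survives by Jensen's inequality. The second term has coefficients $\bar b=\int\sqrt s\,e^{-s\nu/2}b_s\,d\mu$ and $\bar C=\int se^{-s\nu/2}C_s\,d\mu$. Cauchy–Schwarz gives
$$\nu|Q\bar b|^2\le\frac1{ek},\qquad\nu^2\|Q\bar C\|_{op}^2\le\frac2{e^2k},\qquad\nu^2\|\bar C\|_F^2\le\frac2{e^2}.$$
These are the three bounds used in (11). ∎

### 4.3 BOUND IN TERMS OF THE EFFECTIVE DIMENSION

We return to the Gaussian kernel. The main theorem turns any $d$-dimensional approximation of the feature map into a predictor with about $\sqrt d$ centres.

**Theorem 4.5** (main). *Let $\|f\|\le1$, let $\mathcal M\subset H$ be a subspace of dimension at most $d$, where $d\ge1$, and put $r(x)=\operatorname{dist}(\phi(x),\mathcal M)$. For every bounded $X\subset\mathbb R^n$ and $0<\epsilon\le1/2$ there is a random $k$-centre predictor with $|\hat f|\le1$ such that*
$$k\lesssim\sqrt d\,\ln^2\frac{2d}\epsilon\qquad\text{and}\qquad\mathbb E\big(\hat f(x)-f(x)\big)^2\lesssim\frac{r(x)^2}{d}+\epsilon\quad\text{for all }x\in X.$$
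*The constants do not depend on $n$ or $X$.*

Put $\ell=\lceil\sqrt d\rceil$ and $L=\ln(2d/\epsilon)$. The proof uses three lemmas. The first constructs the codebook and is the source of the square root.

**Lemma 4.6** (Codebook). *Let $P$ have finite support and put $\mathcal E=\mathbb E\,r(x)^2+\epsilon$. There is a finite non-empty $\mathcal C$ with $\ln|\mathcal C|\lesssim\ell L^2$ such that $t(x)=\min\{1,\operatorname{dist}(x,\mathcal C)^2\}$ satisfies*
$$\mathbb E\,t(x)^2\lesssim\mathcal E,\qquad\tau_{2\ell}\big(\mathbb E[t(x)\,\phi(x)\otimes\phi(x)]\big)\lesssim\mathcal E.$$

*Proof.* **Step 1: a coarse cover.** Let $X_0$ be the set of support points with $r^2\le1/2$, and put $R^2=\ln(8d)$. Suppose $N$ points of $X_0$ are pairwise more than $R$ apart. Applying (1) to the average of their operators $\phi\otimes\phi$ gives
$$\tfrac12\ge1-\sqrt{d/N+de^{-R^2}},$$
so $N\le8d$. Hence $X_0$ can be partitioned into at most $8d$ sets, each inside a ball of radius $R$.

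**Step 2: refinement.** Set
$$\eta=\frac1{100\ell},\qquad D=\Big\lceil\eta^{-1}\ln\frac{R^2}\epsilon\Big\rceil,\qquad N_0=\Big\lceil\eta^{-2}\ln\frac D\epsilon\Big\rceil.$$
We grow a tree from each set of Step 1. A node is a set $A$ together with a closed ball containing it, of centre $c$ and radius $\rho$. If $\rho^2\le\epsilon$, it is a leaf.

Otherwise we look for a ball of radius $\rho\sqrt{1-\eta}$ holding at least a fraction $\eta^2$ of the mass that remains in $A$. Those points are removed and become a child, with that ball. We repeat until nothing remains or one of the following happens.

- There are $N_0$ children. The remainder, of mass at most $P(A)\epsilon/D$, is discarded.
- No such ball exists. The remainder is called a *flat cell*, with centre $c$ and radius $\rho$.

The depth is at most $D$, so the total discarded mass is at most $\epsilon$. Let $\mathcal C$ consist of the origin and all node centres. Then $|\mathcal C|\le1+8d(N_0+1)^D$, so $\ln|\mathcal C|\lesssim\ell L^2$.

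Condition on a flat cell and put $u=(x-c)/\rho$, so that $|u|\le1$. For a unit vector $\theta$, the inequality $\theta'u\ge\sqrt\eta$ implies $|u-\sqrt\eta\,\theta|^2\le1-\eta$. Flatness therefore gives
$$\mathbb E(\theta'u)^4\le3\eta^2,\qquad P(|u|^2\le1-\eta)\le\eta^2.\tag{12}$$
In particular, $\Xi=\mathbb E\,uu'$ satisfies
$$\|\Xi\|_{op}\le2\eta,\qquad0.98\le\operatorname{tr}\Xi\le1.\tag{13}$$

**Step 3: the first bound.** On the same cell let $\psi(x)=(I-J_c^{\le1})\phi(x)$. For two points of the cell,
$$\langle\psi(x),\psi(\tilde x)\rangle=e^{-\rho^2(|u|^2+|\tilde u|^2)/2}\sum_{j\ge2}\frac{(\rho^2u'\tilde u)^j}{j!}.$$
By Cauchy–Schwarz, its absolute value is at most $\|\psi(x)\|\,\|\psi(\tilde x)\|\cos^2\angle(u,\tilde u)$.

Let $\bar\psi=\psi/\|\psi\|$ when $|u|^2>1-\eta$, and $\bar\psi=0$ otherwise. By (12), the operator $\mathbb E[\bar\psi\otimes\bar\psi]$ has trace at least $1-\eta^2$ and squared Frobenius norm at most $3\eta^2/(1-\eta)^2\le4\eta^2$. By (1), its tail $\tau_d$ is at least $1/2$.

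Whenever $\bar\psi\ne0$,
$$\|\psi\|^2=1-e^{-\rho^2|u|^2}(1+\rho^2|u|^2)\gtrsim\min\{1,\rho^4\}.$$
Also $r(x)\ge\operatorname{dist}\big(\psi(x),(I-J_c^{\le1})\mathcal M\big)$. It follows that
$$\mathbb E[r^2\mid\text{cell}]\gtrsim\min\{1,\rho^4\}.\tag{14}$$

Call a flat cell *good* if $\rho\le1$. Index the good cells by $s$, with masses $p_s$, centres $c_s$, radii $\rho_s$ and conditional expectations $\mathbb E_s$. Then
$$\sum_sp_s\rho_s^4\lesssim\mathcal E,\qquad\mathbb E\big[t(x)\mathbf 1\{x\text{ lies in no good cell}\}\big]\lesssim\mathcal E.\tag{15}$$
The first bound is (14). For the second, points outside $X_0$ have mass at most $2\mathbb E r^2$, and discarded points have mass at most $\epsilon$. Points in leaves have $t\le\epsilon$, and flat cells with $\rho>1$ have mass $\lesssim\mathcal E$ by (14). Since $t\le\rho_s^2$ on cell $s$, we obtain $\mathbb E t^2\lesssim\mathcal E$.

**Step 4: the second bound.** Let $B=\sum_sp_s\rho_s^2\,\phi(c_s)\otimes\phi(c_s)$. We claim that $\tau_{2\ell}(B)\lesssim\mathcal E$. This is trivial if $B$ has rank at most $2\ell$. Otherwise choose $\mu>0$ with $d_\mu(B)=\ell$. By (2), it suffices to prove $\mu\ell\lesssim\mathcal E$.

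Define the contraction $W=(I+B/\mu)^{-1/2}$, and put
$$\beta_s=\frac{W\phi(c_s)}{\|W\phi(c_s)\|},\qquad\pi_s=\frac{p_s\rho_s^2\|W\phi(c_s)\|^2}{\mu\ell}.$$
Since $WBW=\mu B(B+\mu I)^{-1}$, the $\pi_s$ sum to one and
$$\sum_s\pi_s\,\beta_s\otimes\beta_s\preceq I/\ell.\tag{16}$$

On a good cell, linearise the feature map by
$$\chi(x)=\phi(c)+\rho\,\partial_u\phi(c)=e^{|x-c|^2/2}\big(\phi(x)-\psi(x)\big).$$
As $\|\psi\|^2\le\rho^4/2$, the bounds (15) give
$$Y:=\sum_sp_s\,\mathbb E_s\operatorname{dist}(\chi,\mathcal M)^2\lesssim\mathcal E.$$

Draw $s_1,\dots,s_\ell$ independently from $\pi$, and let $V$ be the span of their centres. Projecting onto the basis functions of degree exactly one in $w$, and then applying $W$, defines a contraction $\Lambda:H\to H\otimes V^\perp$ with
$$\Lambda\phi(v+w)=e^{-|w|^2/2}\,W\phi(v)\otimes w.$$
On a sampled cell we have $c\in V$, so $\Lambda\chi(x)=\rho\,W\phi(c)\otimes P_{V^\perp}u$. Consequently
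$$\frac1\ell\sum_{i=1}^\ell\frac{\mathbb E_{s_i}\operatorname{dist}(\chi,\mathcal M)^2}{\rho_{s_i}^2\|W\phi(c_{s_i})\|^2}\ \ge\ \frac1\ell\sum_{i=1}^\ell\mathbb E_{s_i}\operatorname{dist}(\beta_{s_i}\otimes P_{V^\perp}u,\Lambda\mathcal M)^2\ \ge\ \tau_d(\Gamma),$$
where
$$\Gamma=\frac1\ell\sum_i(\beta_{s_i}\otimes\beta_{s_i})\otimes(P_{V^\perp}\Xi_{s_i}P_{V^\perp}).$$
The left side has expectation $Y/(\mu\ell)$.

By (13), $\operatorname{tr}\Gamma\ge0.98-2\eta\ell=0.96$. By (13) and (16),
$$\mathbb E\|\Gamma\|_F^2\le\frac{2\eta}{\ell^2}\sum_{i,j}\mathbb E\langle\beta_{s_i},\beta_{s_j}\rangle^2\le\frac{4\eta}\ell=\frac1{25\ell^2}.$$
So (1) gives $Y/(\mu\ell)\ge0.96-0.2$, which proves the claim.

Finally let $\mathcal N$ be a leading $2\ell$-dimensional eigenspace of $B$. On cell $s$,
$$t(x)\operatorname{dist}(\phi(x),\mathcal N)^2\le2\rho_s^2\operatorname{dist}(\phi(c_s),\mathcal N)^2+2\rho_s^4.$$
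Taking expectations, the claim and (15) finish the proof. ∎

The next lemma chooses the subspaces. In the notation of (6), put
$$q(x)=\|J_x^{\le1}g\|^2+e^{-|w|^2}|Qb(v)|^2.$$

**Lemma 4.7** (Deflation). *Let $\|f\|\le1$, let $P$ have finite support, and let $t\ge0$. Put $A=\mathbb E[t(x)\phi(x)\otimes\phi(x)]$. There are orthogonal subspaces $V,U$, of dimensions at most $5\ell$ and $4\ell$, with $\mathbb E[t(x)q(x)]\lesssim\tau_{2\ell}(A)/\ell$.*

*Proof.* Apply Theorem 4.1 with $j=2\ell$ to the vectors $\sqrt{P(x)t(x)}\,\phi(x)$, and let $V$ be the span of the selected inputs. The squared distance from $\phi(x)$ to the span of $\phi(V)$ is $1-e^{-|w|^2}\ge\frac12\min\{1,|w|^2\}$. Hence
$$\mathbb E\big[t(x)\min\{1,|w|^2\}\big]\le4\tau_{2\ell}(A),\tag{17}$$
and this remains true when $V$ is enlarged.

If $\Pi_V^{\le1}h=0$, then $h$ and $\nabla h$ vanish on $V$. Taylor's formula with (4) gives $|h(x)|\le|w|^2\|h\|$ and $|\nabla h(x)|\le2|w|\|h\|$. Together with $\|J_x^{\le1}h\|\le\|h\|$, this yields
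$$\|J_x^{\le1}h\|^2\le5\min\{1,|w|^2\}\|h\|^2.$$
While some $x$ has $\|J_x^{\le1}g\|^2>5\min\{1,|w|^2\}/\ell$, add it to $V$. The new residual $g_+$ has $J_x^{\le1}g_+=0$. Applying the last display to $h=g-g_+$ shows that $\|g\|^2$ falls by more than $1/\ell$. So there are at most $\ell$ additions, after which (17) bounds the first part of $\mathbb E[tq]$.

The functions $e^{-|w|^2/2}b_j(v)$ lie in $H$ and their squared norms sum to at most 1. They define an operator $T:H\to V^\perp$ with $\|T\|_F\le1$ and $T\phi(x)=e^{-|w|^2/2}b(v)$. Let $U$ be the image under $T$ of a leading $4\ell$-dimensional eigenspace of $A$. Then $QT$ vanishes on that eigenspace, so
$$\mathbb E\big[t(x)|QT\phi(x)|^2\big]\le\lambda_{4\ell+1}(A)\le\tau_{2\ell}(A)/(2\ell).\qquad∎$$

The third lemma analyses line 4 of Algorithm 2. It uses the orthonormality of the monomials $z^\alpha/\sqrt{\alpha!}$ under the standard complex Gaussian measure [Bargmann, 1961].

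**Lemma 4.8** (Local estimate). *For fixed $x$ and $c$ with $|\xi|\le1$, and for $\|g\|\le1$ and $k_1\ge2$,*
$$\mathbb E\big(\hat g-g(x)\big)^2\lesssim\frac{|\xi|^2\|J_x^{\le1}g\|^2}{k_1}+\frac{|\xi|^4}{k_1^2}+e^{-k_1/4}.$$

*Proof.* The estimate is exact if $\xi=0$. Otherwise split $Z$ into its independent parts along $\xi$ and along $\xi^\perp$. This gives $\hat\xi=\gamma\xi+\sigma z$, where
$$\gamma=\frac{|Z\xi|^2}{k_1|\xi|^2},\qquad\sigma^2=\frac{\gamma|\xi|^2}{k_1},$$
and $z$ is standard complex Gaussian on the complexification of $\xi^\perp$, independent of $\gamma$. The variable $\gamma$ is a mean of $k_1$ independent unit exponentials. Hence $\mathbb E(\gamma-1)^2=1/k_1$, $\mathbb E(\gamma-1)^4\lesssim1/k_1^2$ and $P(\gamma>2)\le e^{-k_1/4}$. Because of clipping, the event $\gamma>2$ contributes at most $4e^{-k_1/4}$.

Condition on a value $\gamma\le2$, so that $\sigma\le1$, and put $x_\gamma=c+\gamma\xi$. Taking real parts and clipping can only reduce the error. Before these operations the estimate equals
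$$e^{(\gamma^2-\gamma)|\xi|^2/2}\cdot g(x_\gamma+\sigma z)\,e^{\sigma^2z'z/2}.$$
The first factor is $1+O(|\gamma-1||\xi|^2)$. The remaining product is $\sum_\alpha\langle g,e_\alpha\rangle(\sigma z)^\alpha/\sqrt{\alpha!}$, in the basis centred at $x_\gamma$ with one axis along $\xi$. It has mean $g(x_\gamma)$ and variance at most $\sigma^2|\nabla g(x_\gamma)|^2+\sigma^4$.

Write $J=\|J_x^{\le1}g\|$ and $\Delta=|x_\gamma-x|=|\gamma-1||\xi|$. By (4),
$$|\nabla g(x_\gamma)|\le J+2\Delta,\qquad|g(x_\gamma)-g(x)|\le J\Delta+\Delta^2.$$
Since $|g(x)|\le J$, the conditional mean squared error is
$$\lesssim J^2\Delta^2+\Delta^4+\frac{|\xi|^2}{k_1}(J^2+\Delta^2)+\frac{|\xi|^4}{k_1^2}.$$
Averaging over $\gamma$ completes the proof. ∎

*Proof of Theorem 4.5.* Consider any design within the size bounds of Lemmas 4.6 and 4.7. Run Algorithm 2 with $k_0=\lceil4\ln(2|\mathcal C|/\epsilon)\rceil$ and $k_1=\ell+\lceil4L\rceil$. It uses $O(\ell L^2)$ centres. We first show that, for every $x$,
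$$\mathbb E\big(\hat f(x)-f(x)\big)^2\lesssim\operatorname{err}(x)+\epsilon,\qquad\operatorname{err}(x):=\frac{t(x)q(x)}\ell+\frac{t(x)^2}{\ell^2}.\tag{18}$$

Except with probability $\epsilon$, the map $G_0/\sqrt{k_0}$ preserves every distance from $x$ to $\mathcal C$ within a factor of two. The exceptional event contributes at most $4\epsilon$. Condition on any other value of $G_0$.

If line 3 is used, then $t(x)\ge1/16$, and Theorem 4.2 bounds the error by $9/\ell^2\lesssim t(x)^2/\ell^2$. Otherwise $|\xi|\le1$ and $|\xi|^2\le16t(x)$. Lemma 4.8 then bounds the error of $\hat g$. Since $\hat w-w=Q(G_1'G_1/\ell-I)\xi$, equation (7) bounds the error of the other summand by $2|\xi|^2e^{-|w|^2}|Qb(v)|^2/\ell$. This proves (18).

It remains to choose the design. The functions $t$, $q$ and $r^2$ are bounded and Lipschitz with absolute constants. For $q$ this follows from (4) and $q=g^2+|\nabla g|^2+|QT\phi|^2$. So it suffices to bound the expectation of $\operatorname{err}$ on a finite $\epsilon$-net $X_1$ of $X$.

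By Lemmas 4.6 and 4.7, there is an absolute constant $C_1$ such that every distribution on $X_1$ admits a design with
$$\mathbb E_x\big[\operatorname{err}(x)-C_1(r(x)^2/d+\epsilon)\big]\le0.$$
Regard the bracket as a vector in $\mathbb R^{X_1}$, one for each design. The convex hull of these vectors meets the open convex set on which all coordinates are less than $\epsilon$. Otherwise a separating functional, which must have non-negative coefficients, would give a distribution under which every design has mean at least $\epsilon$.

Thus some finite mixture of designs satisfies $\mathbb E\operatorname{err}(x)\lesssim r(x)^2/d+\epsilon$ throughout $X_1$. We draw the design from this mixture and apply (18). ∎

**Corollary 4.9** (Square-root law). *For every distribution $P$ on $\mathbb R^n$, every $f\in H$ and every $0<\lambda\le1/2$, there is a deterministic $k$-centre predictor with*
$$k\lesssim\sqrt{d_\lambda}\,\ln^2(1/\lambda),\qquad\mathbb E_{x\sim P}\big(\hat f(x)-f(x)\big)^2\le\lambda\|f\|^2.$$

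*Proof.* Normalise $f$. Since $\operatorname{tr}\Sigma=1$, we have $2/3\le d_\lambda\le1/\lambda$. Take $d=\lceil2d_\lambda\rceil$ and let $\mathcal M$ be a leading $d$-dimensional eigenspace of $\Sigma$. By (2), $\mathbb E r^2\le\lambda d$. Apply Theorem 4.5 with $\epsilon=\lambda$ and a ball $X$ of probability at least $1-\lambda$. The mean error is $O(\lambda)$, and some realisation of the predictor does as well. To remove the constant, replace $\lambda$ by $\lambda/C$ and use $d_{\lambda/C}\le Cd_\lambda$. ∎

### 4.4 BOUND FOR KERNEL FISHER DISCRIMINANT ANALYSIS

Theorem 4.5 holds pointwise, so the learner does not need to know $P$. Following Hussain and Shawe-Taylor [2008] and Diethe et al. [2009], we treat the examples that span $\mathcal M$ as a compression set [Littlestone and Warmuth, 1986].

**Proposition 4.10.** *Let $S$ be an i.i.d. sample of size $m$ with Gaussian kernel matrix $\mathbf K$, and fix $1\le d\le m/4$. Let $f\in H$ be the KFDA discriminant, or any other function computed from $S$. Then $S$ determines a random predictor with $O(\sqrt d\ln^2m)$ centres such that, with probability at least $1-\delta$ over $S$,*
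$$\Delta^2:=\mathbb E\big(\hat f(x)-f(x)\big)^2\lesssim\|f\|^2\left(\frac{\tau_d(\mathbf K)}{md}+\frac{\ln(m/\delta)}m\right).$$
*The expectation is over a new input and the randomness of the predictor.*

*Proof.* By Theorem 4.1, the features of some $2d$ examples span a subspace $\mathcal M$ with $\sum_ir(x_i)^2\le2\tau_d(\mathbf K)$. For each fixed set of $2d$ indices, the other $m-2d\ge m/2$ values of $r^2$ are conditionally i.i.d. in $[0,1]$. The multiplicative Chernoff bound and a union bound over at most $m^{2d}$ sets give, with probability at least $1-\delta/2$,
$$\mathbb E r^2\lesssim\frac{\tau_d(\mathbf K)+d\ln m+\ln(2/\delta)}m.$$
Let $X$ be the smallest closed ball about the origin that contains the sample. With probability at least $1-\delta/2$, its complement has mass at most $\ln(2/\delta)/m$. Apply Theorem 4.5 to the normalised function, with dimension $2d$ and $\epsilon=1/m$. ∎

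Any estimate of conditional probabilities that is Lipschitz in $f$ therefore moves by $O(\Delta)$ in $L^2(P)$. The moment guarantee of Lanckriet et al. [2003] also transfers. Fix a threshold $b_0$. Suppose class $y\in\{\pm1\}$ has probability $p_y$, and that on this class $y(f-b_0)$ has mean $\gamma_y$ and standard deviation $\sigma_y$. Replacing $f$ by $\hat f$ changes each of these by at most $\Delta_y=\Delta/\sqrt{p_y}$. If $\gamma_y>\Delta_y$, Cantelli's inequality gives
$$P\big(y(\hat f(x)-b_0)\le0\mid y\big)\le\frac{(\sigma_y+\Delta_y)^2}{(\sigma_y+\Delta_y)^2+(\gamma_y-\Delta_y)^2}.$$

For example, suppose $d_\lambda=O(\lambda^{-\alpha})$ with $0<\alpha\le1$. The standard squared-error rate for targets of bounded norm is $\lambda=m^{-1/(1+\alpha)}$ [Caponnetto and De Vito, 2007], and Nyström methods attain it with about $m^{\alpha/(1+\alpha)}$ centres [Rudi et al., 2015]. The variational description of $\tau_d$ gives $\mathbb E\tau_d(\mathbf K)\le m\tau_d(\Sigma)$. So for a discriminant of bounded norm, Proposition 4.10 with $d=\lceil2d_\lambda\rceil$ preserves this rate, at any fixed confidence, with $O(m^{\alpha/(2+2\alpha)}\ln^2m)$ centres.

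## 5 LOWER BOUNDS

We first show that the square root cannot be improved. Each argument below holds for every fixed value of the predictor's randomness, and so covers random predictors.

**Theorem 5.1.** *For every $k\ge1$ and $0<\lambda\le1/k^2$, there are a distribution with $d_\lambda\le6k^2$ and a function with $\|f\|=1$ for which every $k$-centre predictor has mean squared error at least $\lambda/150$. This remains true if each centre may depend on the preceding kernel values.*

*Proof.* Let $n=4k$ and $\rho^4=\lambda k^2$, and let $P$ be uniform on the sphere of radius $\rho$. The range of $J_0^{\le1}$ shows that $\tau_{n+1}(\Sigma)\le\rho^4/2$. Hence $d_\lambda\le n+1+\rho^4/(2\lambda)\le6k^2$. Take $f(x)=x'Ax\,e^{-|x|^2/2}$, where $A$ has eigenvalues $\pm(2n)^{-1/2}$, each with multiplicity $2k$. Then $\|f\|=1$.

On the sphere, a kernel evaluation is equivalent to a linear measurement. By supplying extra information if necessary, we may take the $k$ measurement directions to be orthonormal, with span $V$. By rotational invariance and induction on the measurements, the unobserved component $w$ is conditionally uniform on a sphere in $V^\perp$. Writing $p=3k$, we also have $\mathbb E|w|^2=\rho^2p/n$.

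The compression $A_\perp$ of $A$ to $V^\perp$ retains each of the two eigenvalues with multiplicity at least $k$. So $\|A_\perp-cI\|_F^2\ge1/4$ for every scalar $c$. The parts of $x'Ax$ that are odd and even in $w$ are uncorrelated. Its conditional variance is therefore at least
$$\operatorname{Var}(w'Aw)=\frac{2|w|^4}{p(p+2)}\Big\|A_\perp-\frac{\operatorname{tr}A_\perp}pI\Big\|_F^2\ge\frac{|w|^4}{2p(p+2)}.$$
By Jensen's inequality, any readout has error at least
$$\frac{e^{-1}\rho^4p}{2n^2(p+2)}\ge\frac{\rho^4}{150k^2}=\frac\lambda{150}.\qquad∎$$

Next we show that each of the three freedoms is needed. Sparse expansions over training examples, including that of Diethe et al. [2009], obey the first and third restrictions below.

**Theorem 5.2.** *Impose any one of the following restrictions on $k$-centre predictors.*

1. *The centres lie in the support of $P$.*
2. *The centres are chosen independently of $f$.*
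3. *The readout is affine.*

*Then, for some $P$ and some $f$ with $\|f\|\le1$, the mean squared error is at least $1/(64k)$.*

*Proof.* (1) Let $P$ be uniform on the coordinate vectors of $\mathbb R^n$, with $n=4k$. Let $f(x)=u'x\,e^{-|x|^2/2}$, where $u$ has $2k$ entries equal to $n^{-1/2}$ and $2k$ equal to $-n^{-1/2}$. All support points that are not centres produce the same kernel values, and at least $k$ of them have each sign. The error is at least $2k/(en^2)=1/(8ek)$.

(2) Let $P$ be uniform on the unit sphere of $\mathbb R^{2k}$. Take $f$ of the same form, with $u$ a uniformly random unit vector. With $V$ as in Theorem 5.1, the conditional variance of $f(x)$ is $e^{-1}|w|^2|P_{V^\perp}u|^2/k$. Since $V$ is independent of $u$, this has mean $1/(4ek)$. Some $u$ attains the mean.

(3) Let $P$ be uniform on the points $3j\in\mathbb R$, for $1\le j\le8k$. By diagonal dominance, their kernel matrix is at least $I/2$. So some $f$ with $\|f\|\le1$ has $f(3j)=(-1)^j/\sqrt{16k}$.

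The derivative of an affine predictor is $e^{-x^2/2}\sum_{i\le k}p_i(x)e^{z_ix}$ with $\deg p_i\le1$. By repeated use of Rolle's theorem, it vanishes identically or has at most $2k-1$ zeros. The predictor therefore changes sign at most $2k$ times. Among $4k$ disjoint pairs of consecutive points, at least $2k$ contain a point with squared error at least $1/(16k)$. The mean error is at least $1/(64k)$. ∎

## 6 CONCLUSIONS

We have shown that a Gaussian kernel discriminant can be applied to a test point with about the square root of the number of kernel evaluations that Nyström theory prescribes. The bound holds for every input distribution, does not depend on the dimension, and has an empirical form in terms of the kernel matrix. In the worst case it is optimal up to logarithms, and it requires free centres, dependence on the trained function and a nonlinear readout together.

The main open question is computational. The distribution-free rate is achieved in polynomial time, but the design of Theorem 4.5 comes from a separation argument and its codebook can be exponentially large. We do not know whether $\tilde O(\sqrt{d_\lambda})$ centres can be achieved with an efficient construction and readout.

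It would also be useful to remove the logarithms, and to extend Theorem 4.5 to the kernels of Corollary 4.4. We have not studied the effect of noisy kernel values or tested the predictors experimentally.

## References

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.

R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63, 2006.

F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *COLT*, 2013.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*, 2017.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 14, 1961.

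C. J. C. Burges. Simplified support vector decision rules. In *ICML*, 1996.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

P. G. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice. *SIAM Journal on Scientific Computing*, 36, 2014.

T. Diethe, Z. Hussain, D. R. Hardoon, and J. Shawe-Taylor. Matching pursuit kernel Fisher discriminant analysis. In *AISTATS*, 2009.

P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

Z. Hussain and J. Shawe-Taylor. Theory of matching pursuit. In *NIPS*, 2008.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

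G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. I. Jordan. A robust minimax approach to classification. *JMLR*, 3, 2003.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41, 1993.

R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. In *SOSA*, 2021.

S. Mika, G. Rätsch, J. Weston, B. Schölkopf, and K.-R. Müller. Fisher discriminant analysis with kernels. In *NNSP*, 1999.

J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 63, 2020.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

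A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *NIPS*, 2015.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *NIPS 13*, 2001.
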